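# Oblivious outliers are computationally harder than Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a bounded structured signal $X^*\in\mathbb R^m$ from $\mathbf Y=X^*+\mathbf N$, where the noise entries are independent, symmetric, and at most $1$ in absolute value with probability at least $\alpha$. D'Orsi, Nasser, Novikov and Steurer solve this problem whenever sum-of-squares certifies a bound on the Gaussian complexity of the signal set. They interpret this as a general transfer of sum-of-squares algorithms from Gaussian to symmetric noise. We show that the transfer fails without the certificate, even for $\alpha=0.99$.

For completing a rank-one sign tensor of order $p\ge5$ with a biased spike, about $n$ entries suffice under Gaussian noise. Under symmetric noise we determine the polynomial-time threshold to be $n^{\lceil p/2\rceil/2\pm o(1)}$. Our algorithm for this problem uses roughly the square root of the number of entries required by the standard certificates.

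We also give a rank-two problem for which about $n$ entries suffice under Gaussian noise, while the certificate bound $n^{p/2}$ is optimal under symmetric noise. For almost every planted constraint satisfaction problem of large arity, the certificate bound is optimal to leading order in the exponent.

All lower bounds hold unconditionally for statistical queries and low-degree tests. The first two hold for all polynomial-time algorithms under the sparse LPN hypothesis.

## 1 Introduction

Suppose we observe $\mathbf Y=X^*+\mathbf N$, where $X^*$ lies in a known set $\Omega\subseteq[-1,1]^m$. Call the noise *$\alpha$-symmetric* if its entries are independent, symmetric about zero, and satisfy $\mathbb P[|\mathbf N_t|\le1]\ge\alpha$. The entries may have different laws and need not have any moments. This is a standard model of oblivious outliers.

The meta-theorem of d'Orsi, Nasser, Novikov and Steurer [DNNS23] handles such noise by minimizing the Huber loss over a sum-of-squares relaxation of $\Omega$. Its informal message is that, under suitable conditions, a sum-of-squares algorithm for Gaussian noise of standard deviation $\sigma=(1+\|X^*\|_{\max})/\alpha$ yields an equally good algorithm for $\alpha$-symmetric noise. The formal hypothesis is stronger. It asks for a sum-of-squares *certificate* that the Gaussian complexity of $\Omega$ is small.

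In the applications of [DNNS23], Gaussian estimation and certification become feasible at essentially the same point. Those applications therefore leave a basic question open:

> *When Gaussian estimation is easier than certification, which of the two determines the cost of symmetric noise?*

We show that Gaussian estimation does not determine it. The cost can match the certificate bound, and it can also lie strictly between the two.

### 1.1 Results

Our examples are sparsely observed tensors. For $v\in\{\pm1\}^n$ and $I=(i_1,\dots,i_k)$, write $v[I]=(v_{i_1},\dots,v_{i_k})$ and $\bar v=\frac1n\sum_iv_i$.

**Model 1.1.** Fix $f:\{\pm1\}^k\to[-2,2]$, $\mu\in(0,1/4]$ and $\alpha\in(0,1)$. Let $v\in\{\pm1\}^n$ be unknown, and let $n\le m\le n^{O(1)}$. We observe independent uniform tuples $I_1,\dots,I_m\in[n]^k$ and
$$\mathbf Y_t=X^*_t+\mathbf N_t,\qquad X^*_t=\mu f(v[I_t]).$$
Given the tuples, the noise is either $N(0,\sigma^2\mathrm{Id})$ or $\alpha$-symmetric.

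Once the tuples are fixed, this is an instance of the setting of [DNNS23]. An algorithm *succeeds* if, given any constant $\delta>0$, it outputs $\hat X$ with $\|\hat X-X^*\|_2^2\le\delta\mu^2m$ with high probability.

Our reductions start from sparse learning parity with noise (LPN) over a field of constant size [Ale03, DIJL23, KM25]. The case $q=2$ is noisy $d$-XOR.

**Hypothesis 1.2 (Sparse LPN).** There is $\rho\in(0,1)$ such that the following holds for all constants $d\ge3$, $q=2^r$ and $\kappa>0$. Let $s\in\mathbb F_q^n$ be uniform. An equation consists of independent uniform indices $i_1,\dots,i_d\in[n]$, independent uniform nonzero coefficients $a_1,\dots,a_d$, and a right-hand side. In the *planted* case the right-hand side is $\sum_ja_js_{i_j}$ with probability $\rho$, and uniform otherwise. In the *null* case it is always uniform. No polynomial-time algorithm distinguishes the two cases with constant advantage from $n^{d/2-\kappa}$ independent equations.

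We use two notions of hardness under $\alpha$-symmetric noise.

- A problem is *LPN-hard* if, under Hypothesis 1.2, no polynomial-time algorithm guarantees even $\|\hat X-X^*\|_2^2\le\mu^2m/2$ with probability $1/2$.
- A problem is *SQ-hard* if, for some prior on $v$, some $\alpha$-symmetric noise and some $c>0$, neither $\exp(n^c)$ queries to the oracle $\mathrm{VSTAT}(m)$ nor tests of degree $n^c$ distinguish the data from data independent of $v$. This notion is unconditional. Theorem 4.2(1,2) gives its precise form.

**Rank-one tensors.** Our first result concerns the signal $v^{\otimes p}$ of tensor PCA, with the promise that $v$ has somewhat more positive than negative entries.

**Theorem 1.3 (Biased spike).** *Let $p\ge5$, $d=\lceil p/2\rceil$ and $f(x)=x_1\cdots x_p$. Suppose $\bar v\ge\beta$ for a constant $\beta>0$.*

1. *Under Gaussian noise, a degree-2 sum-of-squares algorithm succeeds if $m=\omega((1+\sigma^2)n)$.*
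2. *There is $C=C(p)$ such that, for all $\alpha,\beta,\mu$, a polynomial-time algorithm succeeds under $\alpha$-symmetric noise if $m\ge n^{d/2}\log^Cn$.*
3. *For every $\alpha<1$ there are $\beta,\mu>0$ such that, for every $\kappa>0$, the problem is LPN-hard and SQ-hard if $m\le n^{d/2-\kappa}$.*

With the standard certificates [BM16, AOW15], the meta-theorem needs about $n^{p/2}$ entries here. Thus it can be improved to roughly $n^{p/4}$, and no further.

**The certificate bound can be optimal.** For rank two, even this partial improvement is unavailable.

**Theorem 1.4 (Rank two).** *Let $p\ge4$ be even and $\theta\in(0,1]$. Let*
$$f(x_0,\dots,x_p)=x_1\cdots x_p+\theta x_0x_1,$$
*and suppose $|\bar v|\le n^{-1/3}$.*

1. *Under Gaussian noise, a degree-2 sum-of-squares algorithm succeeds if $m=\omega((1+\sigma^2)n)$.*
2. *Under $\alpha$-symmetric noise, the estimator of [DNNS23] succeeds if $m=\omega(n^{p/2})$.*
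3. *For every $\alpha<1$ there are $\theta,\mu>0$ such that, for every $\kappa>0$, the problem is LPN-hard and SQ-hard if $m\le n^{p/2-\kappa}$. Only the case $q=2$ of Hypothesis 1.2 is used.*

At $m=n^{p/2-\kappa}$, the Gaussian algorithm tolerates $\sigma=o(m^{1/2-1/(p-2\kappa)})$. Hence the transfer remains false if $(1+\|X^*\|_{\max})/\alpha$ is replaced by $m^{1/2-\delta}$, for any fixed $\delta>0$. The exponent $1/2$ is the largest possible, because any two signals in $[-1,1]^m$ are indistinguishable when $\sigma=\omega(\sqrt m)$.

**Typical problems.** The separation does not require a specially designed $f$.

**Theorem 1.5 (Almost all predicates).** *Fix $\alpha,\mu$, let $p$ be a large constant, and suppose $|\bar v|\le n^{-1/3}$. All but an $O(p^{-1/4})$ fraction of the functions $f:\{\pm1\}^p\to\{\pm1\}$ have the following properties.*

1. *Under Gaussian noise, a degree-2 sum-of-squares algorithm succeeds if $m=\omega((1+\sigma^2)n)$.*
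2. *Under $\alpha$-symmetric noise, the estimator of [DNNS23] has squared error $O(p^{-1/4}\mu m/\alpha)$ with high probability if $m\ge n^{p/4+\sqrt{p\log p}}$.*
3. *The problem is SQ-hard if $m\le n^{p/4-\sqrt{p\log p}}$.*

**Scope.** All three gaps are computational: an exponential-time estimator succeeds under symmetric noise once $m=\omega(n)$ (see Section 3). None of them contradicts a formal theorem of [DNNS23].

Our hard noise laws vary between entries and are chosen with knowledge of the signal. The model permits this, since its guarantees hold for every pair of a signal and a noise law. We claim no separation for i.i.d. noise.

**Comparison with earlier work.** The planted clique reductions in [DNNS23] concern running time and the magnitude of the signal's entries. They do not rule out a transfer at $\sigma=(1+\|X^*\|_{\max})/\alpha$. Diakonikolas et al. [DGK+25] prove statistical query bounds on the dependence on $\alpha$ in regression with oblivious outliers. For i.i.d. noise, [Kun24, LBP25] prove universality results. To our knowledge, no earlier work gives a polynomial separation from Gaussian noise for bounded signals and constant $\alpha$.

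Yu and Xi [YX22] showed that side information such as a bias makes tensor completion possible from nearly linear samples under bounded noise. Theorem 1.3(1) is a simple instance of their phenomenon. That imbalance helps in refuting random XOR was observed in [KOS19]. Semirandom planted problems of arity $p$ are solved from $\tilde O(n^{p/2})$ constraints in [GHKM23].

Matching low-order moments is a standard route to lower bounds [FPV15, BBH+21]. It has been used for agnostic and Massart noise [DFT+15, DK22], which need not be symmetric about the signal. Random predicates supporting limited independence were studied in [AH11]. Our reduction adds pairs of equations, following the resolution technique of [BH26]. Recent attacks on noisy linear equations [BLRS26, Ref26] concern conjectures for arbitrary expanders or large fields, and Hypothesis 1.2 involves neither.

## 2 Techniques

**Removing a bias by outliers.** Under Gaussian noise, the average of a slice of $v^{\otimes p}$ reveals $\bar v^{p-1}v_i$. An outlier effectively erases an entry, so choosing outlier probabilities amounts to reweighting the patterns $x=v[I]$.

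We need weights that remove low-order information from both the surviving values and the locations of the erasures. To get them, truncate the Fourier expansion of the density of $x$ below degree $d=\lceil p/2\rceil$. This preserves the low-order marginals. Multiplying the truncated density by $x_1\cdots x_p$ leaves only terms of degree at least $d$.

**Hiding one summand behind another.** Let $b,b'\in\{\pm1\}$. The interval with endpoints $2b$ and $2\theta b'$ has midpoint $b+\theta b'$. A uniform point in it is therefore the signal plus symmetric noise. For fixed $b'$, the intervals for $b=1$ and $b=-1$ tile $[-2,2]$. A few erasures compensate for their unequal lengths. If $b$ is uniform, the observation is then independent of $b'$.

**The algorithm.** Split each tuple as $I=(J,J')$. A noiseless entry relates $v^{\otimes d}(J)$ linearly to $v^{\otimes(p-d)}(J')$. We relax these two tensors separately, so only certificates of order $d$ are needed. Every approximate solution of the linear relations is nearly proportional to the truth, and the bias excludes the zero solution.

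Symmetric noise gives the relations unknown weights. We estimate these weights by a second bounded function of the same observations.

## 3 Preliminaries

**Notation.** Asymptotics are in $n$, and "with high probability" means $1-o(1)$. Logarithms are natural. We write $v^I=\prod_jv_{i_j}$ and $x^S=\prod_{j\in S}x_j$. The law $\mathrm{Lap}(\tau)$ has density $e^{-|y|/\tau}/(2\tau)$. On $\mathbb F_q$ let $\chi(w)=(-1)^{\mathrm{Tr}(w)}$, and for $a,s\in\mathbb F_q^k$ let $\chi_a(s)=\chi(\sum_ja_js_j)$. The *weight* of $a$ is its number of nonzero entries. We suppress inverse-polynomial numerical errors in convex optimization and in sampling explicit densities.

For bounded $F\subseteq\mathbb R^m$, let $\mathcal R(F)=\mathbb E\sup_{x\in F}|\frac1m\sum_t\xi_tx_t|$, where the $\xi_t$ are independent uniform signs.

**Fact 3.1 (Symmetrization and contraction [LT91]).**

1. If the $e_t$ are independent, centered and bounded by $M$, then $\mathbb E\sup_{x\in F}|\frac1m\sum_te_tx_t|\le2M\mathcal R(F)$.
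2. Applying a $1$-Lipschitz map that fixes $0$ to every coordinate multiplies $\mathcal R$ by at most $2$. By polarization, the entrywise products of $F,G\subseteq[-1,1]^m$ satisfy $\mathcal R(F\cdot G)\le4\mathcal R(F)+4\mathcal R(G)$.
3. For a function class evaluated on i.i.d. points, the expected largest deviation of an empirical mean from its expectation is at most $2\mathbb E\mathcal R$.

A *Boolean pseudo-expectation* of degree $2j$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2j$ that has $\tilde{\mathbb E}1=1$, is nonnegative on squares, and respects $x_i^2=1$. On any $j$ variables it agrees with a probability distribution. Let $K_j\subseteq[-1,1]^{n^j}$ be the convex set of the resulting tensors $\tilde{\mathbb E}x^{\otimes j}$. Linear optimization over $K_j$ is a semidefinite program.

**Fact 3.2.** For any tuples $J_t\in[n]^j$ and independent uniform signs or standard Gaussians $\xi_t$,
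$$\mathbb E\sup_{T\in K_j}\Big|\sum_{t\le m}\xi_tT(J_t)\Big|=O\big(\sqrt{mn^{\lceil j/2\rceil}}\big).$$
For $j=2$, the same holds for pseudo-expectations of degree $2$.

*Proof.* This is the argument of [GV16]. The $n^{\lceil j/2\rceil}\times n^{\lfloor j/2\rfloor}$ unfolding of $T$ consists of inner products of unit vectors. By Grothendieck's inequality we may replace it by a rank-one sign matrix, losing a constant factor. There are at most $4^{n^{\lceil j/2\rceil}}$ such matrices, and each gives a subgaussian sum with variance proxy $m$. ∎

**Fact 3.3 ([AOW15, Theorems 2.1 and 2.8]; see also [BM16]).** For every $j\ge2$ there is $C$ with the following property. For $m\ge n^{j/2}\log^Cn$ independent uniform tuples $J_t\in[n]^j$, the set $\{(T(J_t))_t:T\in K_j\}$ has $\mathbb E\mathcal R=o(1)$.

This is strong refutation of random $j$-XOR by degree-$2j$ sum-of-squares. In [AOW15], each constraint is included independently. At $m=n^{j/2}\log^Cn$ the two sampling models can be coupled to differ in $o(m)$ constraints. Larger $m$ follows because $\mathbb E\mathcal R$ is nonincreasing in $m$.

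**Fact 3.4 ([DNNS23, Theorem 4.1], special case).** Let $\tilde\Omega\subseteq[-1,1]^m$ be a compact convex set containing $X^*$, with Gaussian complexity $\mathbb E_{W\sim N(0,\mathrm{Id})}\sup_{X\in\tilde\Omega}\langle X,W\rangle\le\gamma$. Under $\alpha$-symmetric noise, the minimizer over $\tilde\Omega$ of the Huber loss with parameter $3$ has squared error $O((\gamma+\sqrt{m\log m})/\alpha)$ with high probability.

The convex hull of the $2^n$ signals in Model 1.1 has $\gamma=O(\sqrt{mn})$. This gives the exponential-time estimator mentioned in the introduction.

## 4 Meta-theorem for lower bounds

This section turns a noise law that hides low-order information into a lower bound. Let $\pi$ be a distribution on $\{\pm1\}$.

**Definition 4.1.** A *channel* is a family of probability measures
$$P(dy\mid x)=(1+h(x,y))\,Q(dy),\qquad x\in\{\pm1\}^k,$$
on $\mathbb R\cup\{\bot\}$. Here $Q$ is a probability measure, $h$ is bounded, and neither depends on $n$.

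- The channel is *$\alpha$-admissible* if each $P(\cdot\mid x)$, restricted to $\mathbb R$, is symmetric about $\mu f(x)$ and has mass at least $\alpha$ within distance $1$ of that point.
- It is *$d$-hiding* if $\mathbb E_{x\sim\pi^{\otimes k}}[h(x,y)x^S]=0$ for all $y$ and all $|S|<d$.

An admissible channel defines $\alpha$-symmetric noise as follows. Draw $y$ from $P(\cdot\mid v[I_t])$. If $y$ is real, set $\mathbf N_t=y-X^*_t$. If $y=\bot$, draw $\mathbf N_t\sim\mathrm{Lap}(n^k)$.

The *idealized observation* is $y$ itself, with $\bot$ replaced by a draw from $\mathrm{Lap}(n^k)$. Since $|X_t^*|\le1$, the laws of the true and idealized observations agree up to a factor $\exp(\pm n^{-k})$. Let $Q_0$ be the law of a uniform tuple together with an independent idealized observation obtained from $Q$.

Recall that $\mathrm{VSTAT}(m)$ answers a $[0,1]$-valued query of mean $e$ to within $\max\{1/m,\sqrt{e(1-e)/m}\}$. Queries here are functions of one sample $(I_t,\mathbf Y_t)$.

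**Theorem 4.2.** *Let $3\le d\le k$, and let the noise come from an $\alpha$-admissible, $d$-hiding channel. Let $v\sim\pi^{\otimes n}$, $m\le n^{d/2-\kappa}$ and $D=\lfloor n^{\kappa/d}\rfloor$.*

1. *The likelihood ratio of the data with respect to $Q_0^{\otimes m}$, projected onto the span of functions of at most $D$ samples, has squared norm $1+o(1)$.*
2. *For any algorithm making at most $e^{D/2}$ queries to $\mathrm{VSTAT}(m)$, with high probability the expectations under $Q_0$ are valid answers to all its queries.*
3. *Suppose that $g:\mathbb F_q\to\{\pm1\}$ maps the uniform distribution to $\pi$. Applying $g$ coordinatewise, write $h(g(s),y)=\sum_{a\in\mathbb F_q^k}c_a(y)\chi_a(s)$. The problem is LPN-hard if there is $a^*\in\mathbb F_q^k$ such that:*
   - *(i) $\sum_a|c_a(y)|\le\rho^2/100$ for all $y$;*
   - *(ii) every element of $A=\{a^*\}\cup\{a:c_a\not\equiv0\}$ has weight $d$ if $q=2$, or weight in $[d,2d]$ if $q>2$;*
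   - *(iii) $\mathbb E_s(f(g(s))-\chi_{a^*}(s))^2\le10^{-3}$.*

The proof rests on three lemmas. Let $1+\ell_v$ be the density of one sample with respect to $Q_0$. Put $R=\mathbb E_{Q_0}[\ell_v\ell_{v'}]$, where $v,v'\sim\pi^{\otimes n}$ are independent.

**Lemma 4.3 (Correlation bound).** *There is a constant $C$ with $\mathbb E|R|^j\le(C(j/n)^{d/2})^j$ for all $j\ge1$.*

*Proof.* We have $\ell_v(I,y)=\tilde h(v[I],y)+O(n^{-k})$, where $\tilde h(\cdot,y)$ is a convex combination of $h(\cdot,y)$ and $h(\cdot,\bot)$. Let $\Gamma(x,x')=\mathbb E_y[\tilde h(x,y)\tilde h(x',y)]$. Let $\nu$ be the empirical distribution of the pairs $(v_i,v_i')$. Then
$$R=\int\Gamma\,d\nu^{\otimes k}+O(n^{-k}).$$
Write $\nu=\pi\otimes\pi+\Delta$ and expand the tensor power. The hiding property says that $\tilde h(\cdot,y)$ has conditional mean zero given any fewer than $d$ coordinates. So every term with fewer than $d$ factors $\Delta$ vanishes, and $|R|=O(\|\Delta\|_1^d+n^{-k})$.

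Each of the four entries of $\Delta$ is subgaussian with variance proxy $O(1/n)$. The moment bound follows. ∎

For $a\in\mathbb F_q^k$, an *$a$-sample* is a pair $(I,z)$ with $I$ uniform in $[n]^k$ and $z\in\{\pm1\}$. Given the secret $s$ and the tuple $I$, the mean of $z$ is $\rho^2\chi_a(s[I])$ in the planted case and $0$ in the null case.

**Lemma 4.4 (Changing the arity).** *Assume (ii) and $\kappa<1/2$. From $n^{d/2-\kappa/3}$ equations as in Hypothesis 1.2, one can produce $m$ independent $a$-samples for every $a\in A$, in polynomial time and up to total variation distance $o(1)$.*

*Proof.* Divide the equations equally among the constantly many $a\in A$. Fix one $a$, with nonzero entries $a_1,\dots,a_j$. Indices outside its support are filled in uniformly at the end.

If $j=d$, keep the constant fraction of equations whose coefficients are $(a_1,\dots,a_d)$. Apply $\chi$ to each right-hand side and multiply by an independent sign of mean $\rho$.

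If $j>d$, write $2d-j=2c+e$ with $e\in\{0,1\}$. Then $c+e\le d/2$. Prescribe two coefficient vectors, called *left* and *right*, as follows.

- If $e=1$, their first entries are $a'$ and $a_1+a'$ for some $a'\notin\{0,a_1\}$. Such an $a'$ exists because $q>2$.
- Their next $c$ entries all equal $1$.
- Their remaining $2(d-c-e)=j-e$ entries, taken together, are $a_{e+1},\dots,a_j$.

Suppose a left and a right equation share their first $c+e$ indices. In characteristic two, their sum has coefficients $a_1,\dots,a_j$. Applying $\chi$ to its right-hand side gives correlation $\rho^2$ in the planted case and a uniform sign in the null case.

To find such pairs, use a Poisson number of equations, with mean half the available number. Give each equation a uniform side, left or right, and a uniform tag in $[\lceil n^{d/2-c-e}\rceil]$. Discard it unless its coefficients are those prescribed for its side. Bin the remaining equations by tag and by first $c+e$ indices.

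There are $\Theta(n^{d/2})$ bins. Call a bin *good* if it contains both sides. By Poisson splitting, bins are good independently, each with probability $\Theta(n^{-2\kappa/3})$.

To produce one sample, draw a uniform prefix in $[n]^e$, choose an unused good bin with that prefix, and add a left and a right equation from it. Since $d/2-e-\kappa>0$, Chernoff bounds apply. With high probability, every prefix has $\Omega(n^{d/2-e-2\kappa/3})$ good bins and is requested $O(n^{d/2-e-\kappa})$ times. So the supply suffices.

The selection never looks at the other indices or at the right-hand sides, and no equation is reused. The outputs therefore have the required joint law, up to the $o(1)$ probability of running out. ∎

**Lemma 4.5 (Simulating the channel).** *Assume (i). From independent $a$-samples, $a\in A$, one can generate a pair $(I,y)$ such that, in the planted case, $I$ is uniform and $y\sim P(\cdot\mid g(s[I]))$. The procedure consumes one sample. With probability at least $0.99$ it is* idle*: it consumes an $a^*$-sample without reading its label.*

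*Proof.* Since $\int h(x,y)\,dQ=0$ for all $x$, we have $\int c_a\,dQ=0$. Put $\lambda_a=\rho^{-2}\int|c_a|\,dQ$ and $\lambda_{\rm idle}=1-\sum_a\lambda_a\ge0.99$.

With probability $\lambda_a$, take an $a$-sample $(I,z)$ and draw $y$ from the probability measure
$$\frac{|c_a|+zc_a}{\rho^2\lambda_a}\,Q.$$
With probability $\lambda_{\rm idle}$, take the tuple of an $a^*$-sample and draw $y$ from $(1-\rho^{-2}\sum_a|c_a|)Q/\lambda_{\rm idle}$.

The tuple is uniform in every branch. In the planted case, the conditional density of $y$ with respect to $Q$ is
$$\sum_a\big(\rho^{-2}|c_a|+c_a\chi_a(s[I])\big)+1-\rho^{-2}\sum_a|c_a|=1+h(g(s[I]),\cdot).\qquad\blacksquare$$

*Proof of Theorem 4.2.* **Part 1.** The projection is $\sum_{|S|\le D}\mathbb E_v\prod_{t\in S}\ell_v(I_t,\mathbf Y_t)$, and its summands are orthogonal. By Lemma 4.3, its squared norm is
$$\sum_{j=0}^D\binom mj\mathbb ER^j\le\sum_{j=0}^D(Cn^{-\kappa/2})^j=1+o(1).$$

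**Part 2.** Fix a query $\psi$. Let $e_0$ and $V$ be its mean and variance under $Q_0$, and let $e_v$ be its true mean. For the even $j\in\{D-1,D\}$, Cauchy–Schwarz gives
$$\mathbb E_v(e_v-e_0)^j=\big\langle\mathbb E_v\ell_v^{\otimes j},(\psi-e_0)^{\otimes j}\big\rangle\le(\mathbb ER^j)^{1/2}V^{j/2}.$$
Hence $u=|e_v-e_0|$ satisfies $4mu^2\le V$, except with probability at most $(4Cn^{-\kappa/2})^{j/2}\le e^{-D}$.

Also $V\le e_0(1-e_0)\le e_v(1-e_v)+u$. So either $u\le1/m$ or $3mu^2\le e_v(1-e_v)$. In both cases $e_0$ is a valid answer. The queries asked when all answers come from $Q_0$ are independent of $v$, and a union bound finishes this part.

**Part 3.** We may assume $\kappa<1/2$. Suppose an estimator achieves squared error at most $\mu^2m/2$ with probability $1/2$.

Generate $m$ pairs by Lemmas 4.4 and 4.5, and replace each $\bot$ by a draw from $\mathrm{Lap}(n^k)$. In the planted case, the result is within total variation distance $o(1)$ of Model 1.1 with $v_i=g(s_i)$. Run the estimator, and let $x_t$ be $\hat X_t/\mu$ clipped to $[-1,1]$. Using the unread labels, compute
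$$S=\sum_{t\text{ idle}}z_tx_t.$$

In the null case these labels are uniform and independent of $x$. Thus $S=o(m)$ with high probability.

In the planted case put $b_t=\chi_{a^*}(s[I_t])$. By (iii), $\|X^*/\mu-b\|_2^2\le0.002m$ with high probability. Whenever the estimator meets its guarantee, we then have $\|x-b\|_2\le0.76\sqrt m$, and so $\langle x,b\rangle\ge0.24m$.

With high probability at most $0.02m$ steps are not idle. Given everything else, the unread labels are independent with means $\rho^2b_t$. Therefore $S\ge0.22\rho^2m-o(m)$ with probability at least $1/2-o(1)$. Thresholding $S$ at $0.1\rho^2m$ contradicts Hypothesis 1.2. ∎

## 5 Applications

We now construct the channels and prove part 3 of Theorems 1.3–1.5. Throughout, set $\eta=(1-\alpha)/4$. Let $G\sim\mathrm{Lap}(\tau)$, with $\tau$ chosen so that $\mathbb P[|G|>1/2]=\eta$. Note that $(1-\eta)^3\ge\alpha$.

For Boolean $f$, it is enough to choose the outlier probabilities.

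**Lemma 5.1.** *Let $f$ take values in $\{\pm1\}$. Suppose that $u:\{\pm1\}^k\to[-\eta,\eta]$ satisfies, under $\pi^{\otimes k}$,*
$$\mathbb E[u\,x^S]=\mathbb E[(1+u)f\,x^S]=0\qquad\text{for all }|S|<d.\tag{5.1}$$
*Then there is an $\alpha$-admissible, $d$-hiding channel with $\|h\|_\infty\le\|u\|_\infty/\eta+2\mu/\tau$.*

*Proof.* Output $\mu f(x)+G$ with probability $(1-\eta)(1+u(x))$, and $\bot$ otherwise. This channel is $\alpha$-admissible.

Let $\varphi_\pm$ be the density of $\pm\mu+G$. Put $\omega=(\varphi_+-\varphi_-)/(\varphi_++\varphi_-)$, so that $|\omega|\le\tanh(\mu/\tau)\le\mu/\tau$. Let $Q$ have density $(1-\eta)(\varphi_++\varphi_-)/2$ on $\mathbb R$ and mass $\eta$ at $\bot$. Then
$$h(x,y)=u(x)+(1+u(x))f(x)\omega(y),\qquad h(x,\bot)=-\tfrac{1-\eta}{\eta}u(x).$$
The bound on $h$ is immediate, and (5.1) gives the hiding property. ∎

### 5.1 Rank-one tensors with a biased spike

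*Proof of Theorem 1.3(3).* Let $q$ be a large power of two. Obtain $g$ from $\chi$ by changing one value from $-1$ to $+1$. Then $\pi$ has mean $\varepsilon=2/q$, so $\bar v\ge\beta:=1/q$ with high probability. The Fourier coefficients of $g$ have absolute sum at most $3$.

The density of $\pi^{\otimes p}$ relative to the uniform measure is $\phi(x)=\sum_S\varepsilon^{|S|}x^S$. Define
$$\phi_{<d}(x)=\sum_{|S|<d}\varepsilon^{|S|}x^S,\qquad u=\frac{\phi_{<d}}{\phi}-1.$$
Then $\|u\|_\infty\le2^p\varepsilon^d/(1-\varepsilon)^p$. If $|S|<d$, the complement of $S$ has size at least $p-d+1\ge d$. Hence
$$\mathbb E_\pi[u\,x^S]=\mathbb E_{\rm unif}[(\phi_{<d}-\phi)x^S]=0,\qquad\mathbb E_\pi[(1+u)f\,x^S]=\mathbb E_{\rm unif}[\phi_{<d}\,x^{[p]\setminus S}]=0.$$
For large $q$, Lemma 5.1 and Theorem 4.2 give SQ-hardness.

For LPN-hardness take $a^*=(1,\dots,1)$.

- Expanding $h(\cdot,y)$ in monomials gives $\sum_a|c_a(y)|\le\sum_S3^{|S|}\|h\|_\infty=4^p\|h\|_\infty$. So (i) holds for large $q$ and small $\mu$.
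- By the hiding property, $c_a=0$ when $a$ has weight less than $d$. Since $p\le2d$, (ii) holds.
- The functions $f(g(s))$ and $\chi_{a^*}(s)$ differ with probability at most $p/q$. So (iii) holds once $q\ge4000p$. ∎

### 5.2 Rank-two tensors

*Proof of Theorem 1.4(3).* Let $q=2$ and $g=\chi$. Then $\pi$ is uniform, and $|\bar v|\le n^{-1/3}$ with high probability. Write $b=x_1\cdots x_p$ and $b'=x_0x_1$, and take $\theta\le\eta$.

With probability $(1-\eta)(1-\theta bb')$, draw $U$ uniformly between $2b$ and $2\theta b'$ and output $\mu U+G$. Otherwise output $\bot$. The variable $U$ is symmetric about $f(x)=b+\theta b'$, and $\mu|U-f(x)|\le1/2$. So the channel is $\alpha$-admissible.

The interval has length $2(1-\theta bb')$. The sub-probability density of $U$ at $u\in[-2,2]$ is therefore
$$\frac{1-\eta}{4}\big(1+b\,\mathrm{sign}(u-2\theta b')\big)=\frac{1-\eta}{4}\big(1+b\,\mathrm{sign}(u)\mathbf 1_{|u|>2\theta}-bb'\mathbf 1_{|u|<2\theta}\big).$$
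The probability of $\bot$ is $\eta+(1-\eta)\theta bb'$.

Let $Q$ output $\mu U_0+G$ with probability $1-\eta$, where $U_0$ is uniform on $[-2,2]$, and output $\bot$ otherwise. Then $h(x,y)=c_1(y)\,b+c_2(y)\,bb'$. For real $y$,
$$c_1(y)=\mathbb E_Q\big[\mathrm{sign}(U_0)\mathbf 1_{|U_0|>2\theta}\mid y\big],\qquad c_2(y)=-\mathbb P_Q\big[|U_0|<2\theta\mid y\big].$$
At the erasure symbol, $c_1(\bot)=0$ and $c_2(\bot)=(1-\eta)\theta/\eta$.

Both $b$ and $bb'=x_0x_2\cdots x_p$ have degree $p$. So the channel is $p$-hiding, and (ii) holds with $\chi_{a^*}=b$.

The conditional density of $U_0$ given a real $y$ is within a factor $e^{\pm4\mu/\tau}$ of uniform. Thus $|c_1(y)|\le e^{4\mu/\tau}-1$ and $|c_2(y)|\le\theta e^{4\mu/\tau}$. Condition (i) follows for small $\mu$ and $\theta$. Condition (iii) reads $\theta^2\le10^{-3}$. Apply Theorem 4.2 with $d=p$. ∎

### 5.3 Random predicates

Let $f^{\rm lo}$ and $f^{\rm hi}$ be the parts of $f$ of degree below $p/2-\sqrt{p\log p}$ and above $p/2+\sqrt{p\log p}$, respectively. Let $V$ be the space of polynomials on $\{\pm1\}^p$ of degree below $p/2-\sqrt{p\log p}$. Expectations over $x$ are uniform.

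**Lemma 5.2.** *Put $\zeta=p^{-1/4}$. With probability $1-O(\zeta)$, a uniformly random Boolean $f$ satisfies $\|f^{\rm hi}\|_\infty\le\zeta$ and*
$$|\mathbb E_x[f\psi]|\le\zeta\,\mathbb E_x|\psi|,\qquad\big|\mathbb E_x[f\cdot|\psi|]\big|\le\zeta\,\mathbb E_x|\psi|\qquad\text{for all }\psi\in V.$$

*Proof.* By Hoeffding's inequality, each of the two degree ranges contains at most a $p^{-2}$ fraction of all monomials. For fixed $x$, both $f^{\rm lo}(x)$ and $f^{\rm hi}(x)$ are therefore weighted sums of independent signs with variance at most $p^{-2}$. Maximizing over the $2^p$ points, both sup norms have expectation $O(p^{-1/2})$.

Over $\psi\in V$ with $\mathbb E_x|\psi|\le1$, the supremum of $|\mathbb E_x[f\psi]|$ is at most $\|f^{\rm lo}\|_\infty$. Now apply Fact 3.1(2), with the values of $f$ as the random signs. Replacing $\psi$ by $|\psi|$ at most doubles the expected supremum. Markov's inequality gives all three bounds. ∎

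*Proof of Theorem 1.5(3).* Let $f$ be as in Lemma 5.2. For $b=\pm1$, let $\nu_b$ have density $1+bf$, so that it is supported on $\{f=b\}$. For $\psi\in V$,
$$\Big|\mathbb E_x\psi-\int\psi\,d\nu_b\Big|\le\zeta\,\mathbb E_x|\psi|\le\frac{\zeta}{1-\zeta}\int|\psi|\,d\nu_b.$$
By the Hahn–Banach theorem, the linear functional on the left equals $\int u\psi\,d\nu_b$ for some function $u$ on $\{f=b\}$ bounded by $\zeta/(1-\zeta)$.

The two supports partition the cube. We thus obtain a single function $u$ with
$$\mathbb E_x[(1+u)(1+bf)\psi]=\mathbb E_x\psi\qquad\text{for }b=\pm1\text{ and all }\psi\in V.$$
Adding and subtracting these identities gives (5.1) with uniform $\pi$ and $d=\lceil p/2-\sqrt{p\log p}\rceil$. For large $p$ we have $\|u\|_\infty\le\eta$. Lemma 5.1 and Theorem 4.2 complete the proof. ∎

## 6 A matching algorithm for biased spikes

In this section we prove Theorem 1.3(2). Let $L\ge4$ be a large constant and let $b_t=v^{I_t}$. Define
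$$\varphi(y)=\max\{0,1-|y|/L\},\qquad W_t=\varphi(\mathbf Y_t),\qquad Z_t=\frac1\mu\int_0^{\mathbf Y_t}\varphi(y)\,dy.$$
Both $W_t$ and $Z_t$ are bounded by constants.

**Lemma 6.1 (Estimating the weights).** *Given the tuples, there are $w_t\in[\alpha/2,1]$ with $\mathbb EZ_t=w_tb_t$ and $|\mathbb EW_t-w_t|\le1/L$.*

*Proof.* Let $w_t$ be the expected average of $\varphi$ over $[\mathbf N_t-\mu,\mathbf N_t+\mu]$. This average is at least $1/2$ when $|\mathbf N_t|\le1$, so $w_t\ge\alpha/2$.

The function $\Phi(y)=\int_0^y\varphi$ is odd and $\mathbf N_t$ is symmetric. Hence
$$\mathbb EZ_t=\frac{b_t}{2\mu}\,\mathbb E\big[\Phi(\mathbf N_t+\mu)-\Phi(\mathbf N_t-\mu)\big]=w_tb_t.$$
Finally, $\mathbf Y_t$ is an endpoint of the averaging interval and $\varphi$ is $1/L$-Lipschitz. This gives the bound on $\mathbb EW_t$. ∎

Write $I_t=(J_t,J_t')$, with parts of lengths $d$ and $p-d$, and let $K=K_d\times K_{p-d}$. For $A=(T,T')$ and $B=(U,U')$ in $K$, abbreviate $T_t=T(J_t)$ and $T'_t=T'(J'_t)$, and likewise for $U,U'$. Define the bilinear form
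$$\mathcal B(A,B)=\frac1m\sum_t\Big[W_t(T_tU_t+T'_tU'_t)-Z_t(T_tU'_t+T'_tU_t)\Big].$$

**Algorithm 6.2.**

1. Minimize $\max_{B\in K}\mathcal B(A,B)$, to accuracy $1/L$, over those $A=(T,T')\in K$ for which the average entry of $T$ is at least $\beta^d$.
2. Let $\hat v_i$ be the sign of the average of the slice $T(i,\cdot)$.
3. Output $\hat X_t=\mu\hat v^{I_t}$.

The objective is convex, and a semidefinite program computes its value and a subgradient. So the algorithm runs in polynomial time. Seeking approximate stationarity is in the spirit of [JN19], and the linear constraint plays the role of the anchor in [BR17].

*Proof of Theorem 1.3(2).* Define
$$\bar{\mathcal B}(A,B)=\frac1m\sum_tw_t(T_t-b_tT'_t)(U_t-b_tU'_t).$$
This is $\mathcal B$ with $(W_t,Z_t)$ replaced by $(w_t,w_tb_t)$.

*Uniform approximation.* Since $2\le p-d\le d$, Fact 3.3 applies to both factors of $K$. By Fact 3.1(2), each of the four product classes appearing in $\mathcal B$ has $\mathbb E\mathcal R=o(1)$.

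Apply Fact 3.1(1), conditionally on the tuples, to $W_t-\mathbb EW_t$ and to $Z_t-\mathbb EZ_t$. By Lemma 6.1, the remaining bias is at most $2/L$. Thus, with high probability,
$$\sup_{A,B\in K}|\mathcal B(A,B)-\bar{\mathcal B}(A,B)|\le3/L.$$

*The linear relations nearly hold.* The point $A^*=(v^{\otimes d},v^{\otimes(p-d)})$ is feasible and satisfies $\bar{\mathcal B}(A^*,\cdot)=0$. So the computed point $A=(T,T')$ has objective value at most $4/L$. Taking $B=A$ gives $\bar{\mathcal B}(A,A)\le7/L$. Since $w_t\ge\alpha/2$,
$$\frac1m\sum_t\big(v^{J_t}T(J_t)-v^{J_t'}T'(J_t')\big)^2\le\frac{14}{\alpha L}.$$
As $A$ ranges over $K$, these summands also form a class with $\mathbb E\mathcal R=o(1)$. By Fact 3.1(3), with high probability,
$$\mathbb E_{J,J'}\big(v^JT(J)-v^{J'}T'(J')\big)^2\le\zeta^2:=\frac{15}{\alpha L},$$
where $J$ and $J'$ are independent and uniform.

By independence, the left side is at least the variance of $v^JT(J)$. Writing $c=\mathbb E_J[v^JT(J)]$, we obtain
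$$\mathbb E_J\big(T(J)-c\,v^J\big)^2\le\zeta^2.\tag{6.1}$$

*Rounding.* Take $L$ so large that $\zeta\le\beta^d/2$. The constraint on $T$ and (6.1) give $\beta^d\le c\,\bar v^d+\zeta$. Since $0<\bar v\le1$, it follows that $c\ge\beta^d/2$.

By (6.1) and Jensen's inequality, the average of $T(i,\cdot)$ equals $c\,\bar v^{d-1}v_i+e_i$, where $\frac1n\sum_ie_i^2\le\zeta^2$. So $\hat v$ differs from $v$ in at most a fraction $\delta'=4\zeta^2/\beta^{4d}$ of the coordinates.

By Lemma A.1, $\|\hat X-X^*\|_2^2\le4\mu^2(p\delta'+o(1))m$. Choosing $L$ large makes $\delta'$ as small as desired. ∎

## Appendix A. Remaining upper bounds

**Lemma A.1.** *Let $m=\omega(n)$. With high probability, every $x\in\{\pm1\}^n$ that differs from $v$ in a fraction $\delta$ of the coordinates satisfies $x[I_t]=v[I_t]$ for all but $(k\delta+o(1))m$ values of $t$.*

*Proof.* For fixed $x$, each disagreement has probability at most $k\delta$. Apply Hoeffding's inequality and a union bound over the $2^n$ choices of $x$. ∎

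*Proof of Theorems 1.3(1) and 1.5(1).* Let $S_i$ be $n/m$ times the sum of the $\mathbf Y_t$ whose tuple begins with $i$. Its variance is at most $n(1+\sigma^2)/m=o(1)$.

In Theorem 1.3, $\mathbb ES_i=\mu\bar v^{p-1}v_i$. In Theorem 1.5,
$$\mathbb ES_i=\mu\hat f(\emptyset)+\mu\hat f(\{1\})v_i+o(1),$$
and $\hat f(\{1\})\ne0$ for all but an $O(2^{-p/2})$ fraction of predicates.

By Chebyshev's inequality, thresholding the $S_i$ recovers all but $o(n)$ coordinates of $v$ with high probability. This thresholding is the maximization of a linear function over $K_1$. Conclude by Lemma A.1. ∎

*Proof of Theorem 1.4(1).* Maximize $\frac1m\sum_t\mathbf Y_tM(i_{t,0},i_{t,1})$ over positive semidefinite matrices $M$ with unit diagonal. By Facts 3.1 and 3.2, the expected uniform deviation of this objective from its mean is $O(\sqrt{(1+\sigma^2)n/m})=o(1)$. The mean is $\mu\theta\,v^{\mathsf T}Mv/n^2+O(|\bar v|)$.

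Comparing with $M=vv^{\mathsf T}$, the maximizer satisfies $v^{\mathsf T}Mv\ge(1-o(1))n^2$ with high probability. Its entries lie in $[-1,1]$. So the sign pattern of a random row agrees with $v$ or $-v$ in all but $o(n)$ places, with high probability. Since $f$ is even, Lemma A.1 finishes the proof. ∎

*Proof of Theorems 1.4(2) and 1.5(2).* Let $\tilde\Omega\subseteq[-1,1]^m$ consist of the vectors $(\mu\tilde{\mathbb E}f(x[I_t]))_t$, where $\tilde{\mathbb E}$ ranges over Boolean pseudo-expectations of degree $2k$.

In Theorem 1.4, applying Fact 3.2 to the two monomials bounds the Gaussian complexity by $O(\sqrt{mn^{p/2}})=o(m)$.

In Theorem 1.5, Fact 3.2 shows that the constantly many monomials of $f-f^{\rm hi}$ contribute $o(m)$. By Lemma 5.2, $|\tilde{\mathbb E}f^{\rm hi}(x[I_t])|\le p^{-1/4}$. So $f^{\rm hi}$ contributes at most $\mu p^{-1/4}m$.

Both claims now follow from Fact 3.4. ∎
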